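# A Short Convergence Proof for Generalized Multisplitting Asynchronous Iteration

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We give a short, self-contained proof of Su's local convergence theorem for asynchronous multisplitting iterations. The operators contract toward a common point in a weighted maximum norm, the weights obey Su's relaxation bound, every processor reports infinitely often, and old data are eventually discarded. The delays may be unbounded. The proof consists of one scalar inequality and one passage to the upper limit, with no lemmas and no division of the iteration into rounds.

## 1. MULTISPLITTING AND ASYNCHRONOUS ITERATION

Consider a nonsingular system $Ax=b$ in $\mathscr{R}^N$, splittings $A=M_l-N_l$ with $M_l$ nonsingular, and nonnegative diagonal weights $E_l$, $l=1,\ldots,L$, whose sum is $I$. The multisplitting method of O'Leary and White [10] is

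$$x^{k+1}=\sum_{l=1}^L E_lT_l(x^k),\qquad T_l(x)=M_l^{-1}(N_lx+b), \tag{1.1}$$

where the $l$th processor evaluates $T_l$. Bru, Elsner, and Neumann [5] let the processors report one at a time and work with outdated vectors. Su [11] allowed simultaneous reports, a separate delay for each component, nonlinear operators that vary from step to step, and weights whose sum is not $I$. A further class of such methods was studied by Bai [1]. Our subject is Su's main result, [11, Theorem 1].

Su's proof divides the iteration into rounds by means of two interlaced sequences of times. In each round one waits first until old data have disappeared and then until every processor has reported. Two lemmas and three inductions show that the error bound shrinks in every round, with products of projections recording which components have been improved.

The same plan underlies the classical theory of asynchronous contractions, which goes back to Chazan and Miranker [6], Baudet [2], and El Tarazi [7]. Its most economical form known to us is the nested-box theorem of Bertsekas [3]; see also [4, Section 6.2] and [9]. There one proves, by induction on $m$, that the iterates and the delayed data eventually remain in the $m$th of a sequence of shrinking boxes. Another route is the lemma of Feyzmahdavian and Johansson [8, Lemma 3.2] on sequences that contract relative to their maximum over a moving window.

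Rounds and windows are needed in these arguments because the norm of the error cannot be expected to contract until all components have been updated. We avoid them by taking the upper limit in each component first, and the maximum over the components afterward. An upper limit is not increased by delays, and it is not changed by the steps at which a component is idle. Hence the update times of different components never have to be compared.

The ingredients are not new. The estimate (2.7) below is a scalar form of [11, (2.11)], and showing that a finite upper limit satisfies $\lambda\leqslant q\lambda$ with $q<1$ is a familiar device for contractive recursions with delays. The point of this note is that these two are enough for the whole theorem.

Section 2 contains the theorem and its proof. Section 3 specializes it to linear and nonlinear systems.

## 2. CONVERGENCE OF THE GENERALIZED ITERATION

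Starting from $x^0\in\mathscr{R}^N$, the generalized multisplitting asynchronous iteration of [11] is

$$x^{k+1}=\Bigl(I-\sum_{l\in S_k}E_l\Bigr)x^k+\sum_{l\in S_k}E_lT_{k,l}(z^{k,l}), \tag{2.1}$$

$$(z^{k,l})_n=(x^{k-d_{k,l,n}})_n,\qquad 1\leqslant n\leqslant N. \tag{2.2}$$

Its data are as follows:

- $S_k$ is a nonempty subset of $\{1,\ldots,L\}$.
- $E_1,\ldots,E_L$ are nonnegative diagonal matrices with nonsingular sum.
- $T_{k,l}$, for $l\in S_k$, maps $\mathscr{R}^N$ into itself.
- $d_{k,l,n}$, for $l\in S_k$, is an integer with $0\leqslant d_{k,l,n}\leqslant k$.

Fix a vector $v$ with positive components, and write $\|x\|=\max_n|(x)_n|/(v)_n$. Let $I_l$ be the matrix obtained from $E_l$ by replacing each nonzero entry with $1$.

Su assumes, for $z$ near $x^*$, one of the inequalities

$$\|T_{k,l}(z)-x^*\|\leqslant\beta\|z-x^*\|,\qquad \|I_l[T_{k,l}(z)-x^*]\|\leqslant\beta\|I_l(z-x^*)\|. \tag{2.3}$$

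Since $\|I_ly\|\leqslant\|y\|$ for all $y$, each of them implies (2.4) below. The other hypotheses are unchanged, so the following statement contains both cases of [11, Theorem 1].

THEOREM 1. *Let $x^*\in\mathscr{R}^N$, $\delta>0$, and $0<\beta<1$. Assume that for all $k\geqslant0$ and $l\in S_k$,*

$$\|I_l[T_{k,l}(z)-x^*]\|\leqslant\beta\|z-x^*\|\qquad\text{whenever}\quad\|z-x^*\|\leqslant\delta. \tag{2.4}$$

*Assume that*

$$\sum_{l=1}^L(E_l)_{nn}<\frac{2}{1+\beta}\qquad\text{for all } n, \tag{2.5}$$

*and that, for all $l$ and $n$,*

$$l\in S_k\ \text{for infinitely many } k,\quad\text{and}\quad k-d_{k,l,n}\to\infty\ \text{along these } k. \tag{2.6}$$

*If $\|x^0-x^*\|\leqslant\delta$, then the iterates* (2.1)–(2.2) *converge to $x^*$.*

Proof. Denote the error and the total weight in component $n$ at step $k$ by

$$e_{k,n}=\frac{|(x^k-x^*)_n|}{(v)_n},\qquad t_{k,n}=\sum_{l\in S_k}(E_l)_{nn}.$$

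Let $\gamma_k$ be the largest of the numbers $e_{k,n}$ and $e_{k-d_{k,l,n},\,n}$ over $l\in S_k$ and $1\leqslant n\leqslant N$. Thus $x^k$ and all the $z^{k,l}$ lie within $\gamma_k$ of $x^*$. In the $n$th row of

$$x^{k+1}-x^*=\Bigl(I-\sum_{l\in S_k}E_l\Bigr)(x^k-x^*)+\sum_{l\in S_k}E_lI_l\bigl[T_{k,l}(z^{k,l})-x^*\bigr],$$

the triangle inequality and (2.4) give, provided $\gamma_k\leqslant\delta$,

$$e_{k+1,n}\leqslant\bigl(|1-t_{k,n}|+\beta t_{k,n}\bigr)\gamma_k. \tag{2.7}$$

The factor in parentheses is the larger of $1-(1-\beta)t_{k,n}$ and $(1+\beta)t_{k,n}-1$. It equals $1$ if $t_{k,n}=0$, and by (2.5) it is less than $1$ if $t_{k,n}>0$. In the latter case it is at most a fixed $q<1$, since $t_{k,n}$ takes only finitely many values. As the factor never exceeds $1$, induction on $k$ shows that all $e_{k,n}\leqslant\delta$. So (2.7) holds at every step.

Now put $\lambda=\max_n\limsup_{k\to\infty}e_{k,n}\leqslant\delta$. The time indices occurring in $\gamma_k$ tend to infinity by (2.6), so $\limsup_{k\to\infty}\gamma_k\leqslant\lambda$. Fix $n$. Some $(E_l)_{nn}$ is positive, so by (2.6) there are infinitely many steps with $t_{k,n}>0$. Every other step merely repeats the preceding value, $e_{k+1,n}=e_{k,n}$. Therefore

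$$\limsup_{k\to\infty}e_{k,n}=\limsup_{k\to\infty,\ t_{k,n}>0}e_{k+1,n}\leqslant q\limsup_{k\to\infty}\gamma_k\leqslant q\lambda.$$

Taking the maximum over $n$ gives $\lambda\leqslant q\lambda$. Hence $\lambda=0$, that is, $x^k\to x^*$. ∎

We add some comments on the proof and the hypotheses.

REMARK 1. The general results mentioned in Section 1 do not replace the one-step estimate (2.7) and the bound on its factor, since these are what verifies their contraction hypotheses. The proofs differ in what comes next.

- With nested boxes, one must accommodate the varying operators and the several delayed vectors that enter one component. One must then carry out the induction over the boxes, choosing new waiting times for each box.
- With [8, Lemma 3.2], one must construct windows reaching back to the data used in the latest update of every component, show that their left endpoints tend to infinity, and prove the lemma.

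Here that work is replaced by the last paragraph of the proof. The only induction left is the one that keeps the iterates in the ball where (2.4) is assumed. The argument by rounds also yields an error bound for each round. That bound is not asserted in Su's theorem, and we do not derive it.

REMARK 2. The condition (2.4) is all that Su's own estimates use, but it is strictly weaker than the alternatives in (2.3). Let $N=L=2$, $x^*=0$, $E_1=\mathrm{diag}(1,0)$, $E_2=\mathrm{diag}(0,1)$, and $T_{k,l}(z)=H_lz$, where

$$H_1=\begin{pmatrix}0&1/2\\2&-3\end{pmatrix},\qquad H_2=\begin{pmatrix}-3&2\\1/2&0\end{pmatrix}.$$

Then (2.4) holds with $v=(1,1)^T$ and $\beta=1/2$. The first inequality in (2.3) fails for every $v$, because $H_l$ has trace $-3$ and hence spectral radius at least $3/2$. The second also fails for every $v$, because $I_lH_lz$ can be nonzero when $I_lz=0$.

REMARK 3. Equality cannot be allowed in (2.5). Take $N=L=1$, $x^*=0$, $T_{k,1}(z)=-\beta z$, $E_1=2/(1+\beta)$, and no delays. Then $x^{k+1}=-x^k$.

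REMARK 4. Su [11, Remark 3] mentions weights $E_{k,l}$ that depend on $k$. Let these be nonnegative and diagonal, and impose (2.4) with $I_l$ formed from $E_{k,l}$. Keep (2.6). The proof above then applies, provided that each $n$ has $t_{k,n}>0$ for infinitely many $k$ and that all positive $t_{k,n}$ lie in one compact subinterval of $(0,2/(1+\beta))$. Compactness now supplies the constant $q$.

## 3. APPLICATIONS TO SYSTEMS OF EQUATIONS

The following consequences are variants of those in [11, Section 3]. We take $T_{k,l}=T_l$ and use the matrix norm induced by $\|\cdot\|$.

### 3.1. Linear Systems

Let $T_l$ be as in (1.1), and let $x^*=A^{-1}b$.

COROLLARY 2. *Suppose that $0<\beta<1$, that $\|I_lM_l^{-1}N_l\|\leqslant\beta$ for all $l$, and that* (2.5) *and* (2.6) *hold. Then the iteration* (2.1)–(2.2) *converges to $x^*$ from every $x^0$.*

Proof. Since $T_l(z)-x^*=M_l^{-1}N_l(z-x^*)$, the condition (2.4) holds for every $\delta>0$. ∎

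Suitable $v$ and $\beta$ exist when $A^{-1}\geqslant0$ and the splittings are weakly regular, that is, $M_l^{-1}\geqslant0$ and $M_l^{-1}N_l\geqslant0$. Indeed, let $u=(1,\ldots,1)^T$. A nonsingular matrix has no zero row, so $v=A^{-1}u$ and $M_l^{-1}u$ are positive. The identity $M_l^{-1}N_lv=v-M_l^{-1}u$ then gives $\|M_l^{-1}N_l\|<1$ for every $l$.

### 3.2. Nonlinear Systems

For a nonlinear system, one chooses maps $T_l$ that have the desired solution $x^*$ as a common fixed point.

COROLLARY 3. *Suppose that, for all $l$, the map $T_l$ fixes $x^*$, is differentiable there, and satisfies $\|I_lT_l'(x^*)\|<\beta<1$. If* (2.5) *and* (2.6) *hold, then the iteration* (2.1)–(2.2) *converges to $x^*$ from every $x^0$ sufficiently close to $x^*$.*

Proof. We have $T_l(z)-x^*=T_l'(x^*)(z-x^*)+o(\|z-x^*\|)$. As there are finitely many $l$, the condition (2.4) holds for some $\delta>0$. ∎
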